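# Satisficing Learning Revisited: Short Proofs of Two Conditional Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Crandall and Goodrich state two theorems about satisficing learners in repeated matrix games. Their main theorem says that the algorithm SALT is secure under three informal assumptions. We make these assumptions precise and give a short, complete proof. It needs eventually accurate utility estimates, one tremble into the safe range, asymptotically near-greedy trembles, and a tremble schedule that does not decay too quickly. The accuracy assumption cannot be dropped: for every fixed kernel width, an associate who sees SALT's state can exploit it in a suitable game. Their other theorem gives an aspiration region favorable to efficient play, provided that collusion and cyclic preclusion events are absent. We prove it in a few lines by exhibiting the region.

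## 1 Introduction

A learner that sees only its own payoffs should earn nearly its maximin value against anyone (*security*) and should find good joint outcomes with a copy of itself (*efficiency*). Crandall and Goodrich [2] pursue these goals with the S-algorithm and its extension SALT. We reprove both of their theorems, keeping their numbering and using none of their lemmas.

1. **Efficiency (Theorem 1).** Under the original hypothesis on critical events, one explicit aspiration vector meets their conditions of pareto efficiency. This replaces the original case analysis, which contains a false step.
2. **Security (Theorem 2).** Under precise forms of the three original assumptions, SALT's long-run average payoff is almost surely at least its maximin value, less the tolerances. The proof uses a telescoping sum, a last-visit argument and the strong law of large numbers.

The second result needs qualification. The argument in [2] is a three-sentence sketch about which tremble values are chosen, and it never bounds the payoffs. Our proof is longer than that sketch, and we know of no other complete proof. Our hypotheses also go beyond the printed ones in two ways. We take the accuracy assumption to be two-sided, as the sketch implicitly does. We also impose a mild regularity condition on the tremble schedule, which the schedule used in [2] satisfies. We do not prove the unconditional security announced in the abstract of [2]. For a fixed kernel width it is false (Appendix A).

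Section 2 gives background. Sections 3 and 4 treat the S-algorithm, Sections 5 and 6 treat SALT, and Section 7 concludes.

## 2 Background and Related Literature

### 2.1 Terms and Definitions

Each of $N$ agents has finitely many actions, and agent $i$ receives $r_i(\mathbf a)$ at the joint action $\mathbf a$. One round of the repeated game is an *episode*. The *security level* of an action is the least payoff it can yield. Agent $i$'s largest security level is its *maximin value* $v_i$, and an action attaining it is a *maximin action*.

A joint action is *$\varepsilon$-pareto efficient* if no joint action pays every agent over $\varepsilon$ more. A learner is *secure* if, against any associates and with high probability, the lower limit of its average payoff is at least $v_i$ minus a small constant. Associates may see the whole past, including the learner's internal state, but not its future random draws.

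### 2.2 Related Literature

The S-algorithm is due to Karandikar et al. [5] and Stimpson and Goodrich [7]. Our aspiration vector is a pure-action form of Kalai's egalitarian solution [4], which Tossou et al. [8] use as a learning target. Viewing satisficing dynamics as a reachability problem is in the spirit of Yongacoglu et al. [10].

The closest work on security is that of de Farias and Megiddo [3], who analyze following the expert with the best empirical average in a reactive environment. Our accounting for greedy choices follows that line of analysis. Arguing from the last time a choice was made is a standard device; see also [9]. In [3] the learner prescribes the phase lengths, whereas SALT's associates can influence them. We handle this with the standard exponential-clock construction. Appendix A adapts the "pumping" attack of [2].

We do not reprove the two-player corollary of [2], whose proof is deferred there to a dissertation [1] that we have not seen.

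## 3 The S-Algorithm

An agent holds an aspiration $\alpha^t$ and is *satisfied* in episode $t$ if its payoff $r^t$ is at least $\alpha^t$. A satisfied agent repeats its action, and a dissatisfied agent draws one uniformly at random. For a fixed $\lambda\in(0,1)$, it then sets

$$\alpha^{t+1}=\lambda\alpha^t+(1-\lambda)r^t. \tag{1}$$

## 4 Properties of the S-Algorithm

### 4.1 Conditions of Efficiency and Critical Events

A *subregion* is a maximal set of aspiration vectors $\boldsymbol\alpha$ over which each agent is satisfied by the same joint actions. Within it, play can *move* from $\mathbf a$ to $\mathbf b$ exactly when every agent satisfied at $\mathbf a$ keeps its action. Let $S(\boldsymbol\alpha)$ be the set of joint actions that satisfy everyone. The *conditions of pareto efficiency* are:

1. $S(\boldsymbol\alpha)$ is nonempty.
2. Its members are $\varepsilon$-pareto efficient.
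3. It cannot be excluded, that is, it can be reached by moves from every joint action.

Suppose that Property 1 holds and Property 3 fails. Then there is a *trap*: a minimal nonempty set of joint actions that is closed under moves and misses $S(\boldsymbol\alpha)$. Let $J$ be the set of agents satisfied throughout the trap; their actions are constant on it. In the terminology of [2], entering the trap is one of three *critical events*:

- *Collusion*, if $|J|\ge2$.
- *Security*, if $J=\{i\}$ and the trap contains every joint action in which $i$ plays its locked action. That action then has security level at least $\alpha_i$.
- *Cyclic preclusion*, otherwise. Here some agent outside $J$ is satisfied at each point of the trap, but none is satisfied at all points.

The acyclic events of [2] only lead into other events and need no separate treatment.

### 4.2 Theoretical Results

**Theorem 1.** *Suppose that no collusion or cyclic preclusion event can occur in any subregion with Properties 1 and 2. Then some subregion has all three properties.*

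*Proof.* Put

$$d=\max_{\mathbf a}\min_i\,\bigl(r_i(\mathbf a)-v_i\bigr),\qquad \alpha_i=v_i+d .$$

A profile of maximin actions shows that $d\ge0$. A maximizer lies in $S(\boldsymbol\alpha)$, which gives Property 1. A joint action that paid everyone more than some member of $S(\boldsymbol\alpha)$ would contradict the maximality of $d$, which gives Property 2.

If $d>0$, every security level of agent $i$ is below $\alpha_i$, so no security event is possible. By hypothesis there is then no trap.

If $d=0$, let every dissatisfied agent switch to a maximin action. An agent that has switched stays satisfied, so $S(\boldsymbol\alpha)$ is reached within $N$ moves. ∎

The choice of subregion matters. The proof in [2] argues that a security event cannot exclude $S(\boldsymbol\alpha)$ in any subregion with Properties 1 and 2. This fails in the Security Game of their Table 3(g) at $\boldsymbol\alpha=(25,100)$, where row $A$ excludes the only mutually satisficing outcome.

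## 5 The S-Algorithm with Learned Trembles (SALT)

We now follow one agent and drop its index. Fix $\varepsilon>0$. After a finite start-up period, which we ignore, play is divided into *epochs* $j=1,2,\dots$. Epoch $j$ begins with a *tremble*, which resets the aspiration to a value $\gamma_j$.

- If $\gamma_j\le v$, the epoch is *passive*. The agent plays a maximin action and holds $\alpha=v$.
- Otherwise the epoch is *active*, and the agent runs the S-algorithm.

Let $\kappa_j$ be the length of epoch $j$ and $u_j$ its mean payoff. At tremble $j$ and throughout epoch $j$, SALT rates tremble values by

$$U(\gamma)=\frac{\sum_{k<j}u_k\kappa_k\,e^{-(\gamma-\gamma_k)^2/2\sigma^2}}{\sum_{k<j}\kappa_k\,e^{-(\gamma-\gamma_k)^2/2\sigma^2}} . \tag{2}$$

(Equation (7) of [2] repeats the factor $u_k\kappa_k$ inside the kernel. We count it once, so that $U$ is a weighted average of payoffs.)

Let $\Gamma^{\rm mm}=(v-\varepsilon,v]$. The available tremble values are $\Gamma=\Gamma^{\rm mm}\cup(\alpha-\varepsilon,\,r^{\max}+\varepsilon)$, and we write $M=\sup_\Gamma U$. After each episode's aspiration update, epoch $j$ ends with probability

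$$\eta=\frac{f(j)}{1+\exp\bigl(-j(M-\alpha-\varepsilon)/(r^{\max}-v)\bigr)} . \tag{3}$$

Tremble $j$ draws $\gamma_j$ from $\Gamma$ with weight $e^{U(\gamma)/T_j}$. Aspirations and tremble values stay in $[r^{\min}-\varepsilon,r^{\max}+\varepsilon]$. Hence $\eta$ is bounded away from zero within an epoch, and every epoch ends almost surely.

We adopt three conventions.

- The schedule $f$ is nonincreasing with values in $(0,1)$, and $f(j)/f(2j)$ is bounded. This includes the choice $f(j)=1/(a+bj)$, with $a\ge1$ and $b>0$, made in [2].
- Either $\sigma$ is fixed, or tremble values are restricted to a fixed finite grid meeting $\Gamma^{\rm mm}$.
- As in the proof in [2], the agent uses the true maximin value and action. It also uses the true $r^{\max}$, and $r^{\max}>v$ as (3) requires. Section 6.3 discusses estimates.

## 6 Properties of SALT

### 6.1 Assumptions

For a value $\gamma$ that has been used, let $\bar u(\gamma)$ be the mean payoff per episode over the completed epochs that began at $\gamma$. Fix $\delta\ge0$. The three assumptions of [2] take the following form.

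1. In all sufficiently late epochs, $|U(\gamma)-\bar u(\gamma)|\le\delta$ for every used $\gamma$.
2. Some $\gamma_0\in\Gamma^{\rm mm}$ is used.
3. The probability, given the past, that tremble $j$ selects a value with $U(\gamma_j)<M-\varepsilon$ tends to zero.

The printed Assumption 1 says only that exploited values receive low ratings. The first step of the proof in [2] also needs the safe value to receive a high rating, which is why we state both directions.

### 6.2 Security

Fix a target $c\le v$, and define the *deficit* of a set of episodes as the sum of $c-r^t$ over them. Partition the tremble values into finitely many *cells*. Call an epoch *risky* if the earlier epochs that began in its cell have positive total deficit.

**Lemma 1.** *With probability one, the following implication holds. If*

*(a) $M\ge c+\varepsilon$ from some time on, and*

*(b) only $o(n)$ of the first $n$ epochs are risky,*

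*then the lower limit of the average payoff is at least $c$.*

*Proof.* Take independent mean-one exponential variables $E_1,E_2,\dots$. End epoch $j$ as soon as the sum of $-\log(1-\eta)$ over its episodes reaches $E_j$. By memorylessness, this reproduces (3). Each summand lies between $\eta$ and $f(j)/(1-f(j))$, so

$$\kappa_j\ge(1-f(1))\,E_j/f(j). \tag{4}$$

*One epoch loses little.* No part of a passive epoch has positive deficit. In an active epoch, (1) gives

$$c-r^t=(c-\alpha^{t+1})+\frac{\lambda}{1-\lambda}(\alpha^t-\alpha^{t+1}).$$

The second term telescopes to a bounded quantity. The first is bounded, and is positive only when $\alpha^{t+1}<c$. In a late epoch, (a) and (3) give $\eta\ge f(j)/2$ at every such episode, so there are at most $1+2E_j/f(j)$ of them. Thus every initial segment of epoch $j$ has deficit at most

$$C(1+E_j)/f(j), \tag{5}$$

where $C$ is chosen large enough to cover the finitely many early epochs as well.

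*Few epochs count.* Stop at a time $t$ in epoch $n$. In each used cell, find the last epoch that is not risky; one exists because the cell's first epoch is not risky. The cell's earlier epochs have total deficit at most zero, and its later epochs are all risky. So the total deficit is at most that of a set $B$ consisting of risky epochs and one further epoch per cell. By (b), $|B|=o(n)$. By (5), Cauchy–Schwarz and the strong law, the total deficit is at most

$$\frac{C}{f(n)}\Bigl(|B|\sum_{j\le n}(1+E_j)^2\Bigr)^{1/2}=o\Bigl(\frac n{f(n)}\Bigr).$$

*Much time has passed.* Sum (4) over $n/2\le j<n$, where $f(j)=O(f(n))$. By the strong law, $t$ is eventually at least a positive constant times $n/f(n)$. The total deficit is therefore at most $o(t)$. ∎

**Theorem 2.** *Under the conventions of Section 5, in every game and against any associates, almost every play that satisfies Assumptions 1–3 has*

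$$\liminf_{t\to\infty}\frac1t\sum_{s\le t}r^s\ \ge\ v-\varepsilon-2\delta .$$

*Proof.* Let $\theta>0$ and $c=v-\varepsilon-2\delta-\theta$. Choose finitely many cells on which $U$ always varies by at most $\theta$. On a grid, use singletons. For fixed $\sigma$, use short intervals: $U'$ is $\sigma^{-2}$ times the covariance of $u_k$ and $\gamma_k$ under the normalized weights in (2), so it is uniformly bounded.

Epochs begun at $\gamma_0$ pay at least $v$. Hence eventually $M\ge U(\gamma_0)\ge v-\delta$, which gives (a).

If a late tremble has $U(\gamma_j)\ge M-\varepsilon$, then every used $\gamma$ in its cell has

$$\bar u(\gamma)\ge U(\gamma_j)-\theta-\delta\ge c,$$

so the epoch is not risky. The remaining trembles have density zero, by Assumption 3 and the strong law for bounded martingale differences. This gives (b). Apply Lemma 1 and let $\theta\to0$. ∎

### 6.3 Scope of the Result

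**The original sketch.** It asserts that the safe value is eventually rated at least $v$, that exploited values are rated below $v$, and that a best-rated value is chosen with probability tending to one. On a grid, these assertions give (a) and (b) with $c=v-\varepsilon$. Lemma 1 therefore completes that argument as well.

**When the assumptions hold.** Assumption 3 follows from $T_j\to0$. Indeed, the values rated at least $M-\varepsilon/2$ include a grid point or, by the bound on $U'$, an interval of length bounded below. The probability in question is thus $O(e^{-\varepsilon/2T_j})$. A small change to SALT secures the other two assumptions.

**Corollary 1.** *Under the conventions of Section 5, suppose that SALT uses a finite grid, first trembles into $\Gamma^{\rm mm}$, has $T_j\to0$, and takes $\sigma=1/t$ when it recomputes $U$ at time $t$. Then the lower limit of its average payoff is almost surely at least $v-\varepsilon$, against any associates.*

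*Proof.* Let $h$ be the least grid spacing. At a used $\gamma$, its own epochs have weight at least $1$ in (2), and all others together have weight at most $te^{-h^2t^2/2}\to0$. So Assumption 1 holds for every $\delta>0$. ∎

**Estimated maximin values.** Suppose that each security level is estimated by the least payoff observed so far. The estimates change only finitely often, and afterwards passive epochs pay at least $v$ (compare [6]). Lemma 1 is therefore unaffected. Theorem 2 also holds, provided that Assumption 2 refers to a value whose recorded mean $\bar u(\gamma_0)$ is eventually at least $v$.

## 7 Conclusions and Future Work

Under the original hypothesis on critical events, the efficiency theorem follows from giving every agent the largest common surplus over its maximin value. Under Assumptions 1–3 and our conventions, security follows because one epoch loses little and few epochs count. We leave open whether the variant in Corollary 1 retains the empirical efficiency reported in [2].

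## Appendix A

It is asserted in [2] that a small $\sigma$ ensures Assumption 1. The following result shows that no fixed $\sigma$ suffices for security. It is not used in the proofs above.

**Proposition 1.** *Fix $\sigma>0$, $\lambda\in(0,1)$, $0<\varepsilon\le1/10$, $f(j)=1/(a+bj)$ and $T_j=T^c/j$. Let tremble values be continuous, or lie on a finite grid meeting both $(-\varepsilon,0]$ and $(1,1+\varepsilon)$. There is a two-player game with $v=0$, and an associate who sees SALT's state, such that almost surely Assumptions 2 and 3 hold but the lower limit of SALT's average payoff is at most $-1/2$.*

*Proof.* Choose $1=y_0>y_1>\dots>y_K=-1/2$ so that the drops $y_{k-1}-y_k$ are strictly decreasing and less than $\varepsilon/2$. Put $d_0=\varepsilon/2$ and $d_k=\varepsilon-(y_{k-1}-y_k)$, so that $d_0<d_1<\dots<d_K$.

The associate chooses $y\in\{-1,0,y_0,\dots,y_K\}$. SALT has two actions: $R$ pays $y$, and $Q$ pays $\max(y,0)$. Thus $v=0$ and $r^{\max}=1$. Assumption 3 holds by Section 6.3. We use three facts.

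(i) The Gaussian factors in (2) are bounded below. If all but a fraction $\rho$ of past episodes paid $y$, then $U=y+O(\rho)$ uniformly. If $\rho=O(1/j)$, tremble $j$ is therefore uniform on $\Gamma$ up to a bounded factor. If $\rho=o(1/j)$, a late epoch $j$ is active with probability at least some fixed $p>0$.

(ii) In an active epoch $j$, with probability $1-o(1)$, the associate can *hold* $y_k$. This means that from the epoch's $\lceil\sqrt j\rceil$-th episode onward, the payoff is $y_k$ and $\alpha=y_k+o(1)$. For $y_k\ge0$, it simply plays $y_k$.

For $y_k<0$, it plays $1$ until $\alpha>1/2$, then $-1$ until $\alpha\le y_k$, and then $y_k$. The first play of $-1$ dissatisfies SALT. With probability bounded below, SALT then draws $R$ at every step up to and including the first play of $y_k$. It is then satisfied and stays at $R$. If it draws $Q$ instead, the associate starts over. Each try has bounded length, and the chance of a tremble within $\sqrt j$ episodes is at most $\sqrt j f(j)\to0$.

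(iii) Suppose that $U=y'+o(1)$ uniformly, that $y$ is held, and that $d=y+\varepsilon-y'>0$. By (3), the epoch lasts $e^{(d+o(1))j}$ episodes with probability $1-o(1)$. In all cases $\eta\ge f(j)e^{-3j}/2$. So by Borel–Cantelli, the time at the end of epoch $j$ is eventually at most $e^{4j}$.

The associate makes repeated attempts, each with three stages.

*Stage 1.* It plays $1$. The number of episodes with other payoffs stays fixed, so by (i) both active epochs and trembles into $\Gamma^{\rm mm}$ recur. It waits for a tremble into $\Gamma^{\rm mm}$, which gives Assumption 2, and then for the end of an active epoch $m$, with $m$ as large as it wishes. By (iii), with probability $1-o(1)$ the elapsed time lies between $e^{\varepsilon m/2}$ and $e^{4m}$.

*Stage 2.* It plays $0$ until epoch $n=\lceil10m/\varepsilon\rceil$ begins. While this stage has used only $O(m^3)$ episodes, (i) gives $M=1-o(1)$. In each of its epochs, $\alpha$ then falls below $M-\varepsilon$ within a bounded time, after which $\eta\ge f(n)/2$. Hence, with probability $1-o(1)$, each of these epochs lasts at most $m^2$ episodes. At the start of epoch $n$, the elapsed time is then at most $e^{d_0n}$, and all but an exponentially small fraction of episodes have paid $y_0$.

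*Stage 3.* For $k=1,\dots,K$, it tries to hold $y_k$ in epoch $n+k-1$. Suppose that this epoch starts by time $e^{(d_{k-1}+o(1))n}$, and that all but an exponentially small fraction of past episodes paid $y_{k-1}$. By (i)–(iii), with probability at least $p-o(1)$ the epoch is active, $y_k$ is held, and the epoch lasts $e^{(d_k+o(1))n}$ episodes. Since $d_k>d_{k-1}$, the supposition then holds for the next $k$.

If any step fails, the associate begins a new attempt. Whatever the past, a sufficiently large $m$ gives the attempt probability at least $p^K/2$ of ending with average payoff $-1/2+o(1)$. By the conditional Borel–Cantelli lemma, infinitely many attempts succeed almost surely. ∎
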